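# THE EXACT DOMAIN OF POSTERIOR CONSISTENCY OF DIRICHLET MIXTURES WITH A NORMAL BASE MEASURE

Claude

*Autonomous unpublished manuscript*

Consider a Dirichlet location mixture of normal densities on the line, with a normal base measure. Let the bandwidth have an independent prior that gives $(0,t)$ a positive mass of at most $\exp(-t^{-\gamma})$ for small $t$, where $\gamma>1$. We determine all densities at which the posterior is almost surely $L_1$-consistent, with no Kullback–Leibler or regularity assumption. At every other density, even weak consistency fails. When the squared bandwidth is inverse gamma, the answer is an integral test that weighs the tails of the true density against the entropy of its histograms. It is not a moment condition: two densities with the same tails can fall on opposite sides. We also give the scale of the base measure a polynomially tailed prior, bounded away from zero. Consistency then holds whenever $E\,\ell(1+|X|)<\infty$, where $\ell$ is an increasing concave solution of $\ell\circ\ell=\log$, and $\ell$ cannot be replaced by $\ell/\log^2$.

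*Key words and phrases.* Dirichlet process, entropy, integral test, mixture, posterior consistency.

## 1. Introduction

Dirichlet mixtures, which go back to Ferguson (1983) and Lo (1984), are a standard prior in density estimation. Write $\phi_h$ for the $N(0,h^2)$ density and $f_{h,P}=\phi_h*P$. In the location model, $P$ is drawn from a Dirichlet process $D_\alpha$, the bandwidth $h$ is drawn independently from $\mu$, and the observations are i.i.d. $f_{h,P}$. The usual choices are a normal $\alpha$ and an inverse gamma law for $h^2$.

Ghosal, Ghosh and Ramamoorthi (1999, Theorem 7) proved strong consistency at densities $f_0$ in the Kullback–Leibler (K–L) support of the prior, under a condition that balances the tails of $\alpha$ against the mass of $\mu$ near zero. Lijoi, Prünster and Walker (2005) relaxed the condition on the prior. Tokdar (2006) and Wu and Ghosal (2008) enlarged the class of densities known to be in the K–L support. For location mixtures the standard conditions include a moment of order greater than two [Ghosal and van der Vaart (2017), Example 7.4].

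The closest result to ours is that of Bariletto and Walker (2026). For inverse gamma $h^2$ and an arbitrary prior on $P$, they obtain strong consistency from K–L support and a logarithmic moment.

All of these consistency theorems give sufficient conditions and, following Schwartz (1965), rest on K–L support. They do not say whether the posterior is consistent at a given density outside that support. This paper answers the question for every density when $\alpha$ is normal. If $h^2$ is inverse gamma, then almost sure strong consistency holds at $f_0$ **if and only if**

$$\int \frac{x^2}{H(1/|x|)}\,f_0(x)\,dx<\infty,\qquad H(h)=1+\int f_0\log^+\bar f_h ,$$

where $\bar f_h$ is the histogram of $f_0$ with cells of length about $h$.

The test reflects two competing effects. Large observations push the bandwidth up, and singularities of $f_0$ pull it down. If $\int f_0\log^+f_0<\infty$, the test asks for a finite variance. In general it does not, and adding a pole to a density can turn inconsistency into consistency.

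The paper is arranged as follows. Section 2 contains two general theorems that do not use K–L support. Section 3 proves that our criterion is sufficient. Section 4 proves that it is necessary and states the main result, Theorem 5. Section 5 treats a prior on the scale of $\alpha$, where we locate the tail threshold up to a logarithmic factor. The remaining proofs are in the Appendix.

## 2. Consistency theorems

Let $X_1,X_2,\dots$ be i.i.d. with density $f_0$ and law $P_0$. We write $\Pi_n$ for the posterior given $X_1,\dots,X_n$, $\|\cdot\|$ for the $L_1$-norm, and $[n]=\{1,\dots,n\}$. "A.s." refers to the true distribution. The positive constants $c,C$ may change from line to line and do not depend on $n$ or the data.

**DEFINITION 1.** The posterior is *weakly* (*strongly*) *consistent* at $f_0$ if, a.s., $\Pi_n(U)\to1$ for every weak ($L_1$-) neighborhood $U$ of $f_0$.

**DEFINITION 2.** Let $\sigma_0$ be the supremum of those $h$ for which $f_0=f_{h,P}$ for some $P$, and let $\sigma_0=0$ if there is none.

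Since $f_{h,P}\le1/h$, $\sigma_0$ is finite. We shall also use $\|f_{h,P}'\|\le1/h$.

Let $M\le\infty$ be the upper end of the support of $\mu$. Throughout the paper we assume that, for some $\gamma>1$,

$$0<\mu(0,t)\le\exp(-t^{-\gamma})\quad\text{for all small }t>0. \tag{1}$$

This holds if $h^2$ is inverse gamma, with or without truncation on the right. Fix $\beta\in(1/\gamma,1)$ and put $h_n=n^{-\beta}$.

With Section 5 in view, we let the base measure depend on a hyperparameter. Thus $h\sim\mu$ and $\tau\sim\rho$ are independent, and given them $P\sim D_{\alpha_\tau}$, where every $\alpha_\tau$ has total mass $\kappa$. Let $T_n$ be nonrandom sets with $\rho(T_n)>0$ such that, for all $b,\zeta>0$ and all large $n$,

$$\alpha_\tau\text{ has a density of at least }\exp(-n^\zeta)\text{ on }[-b,b]\text{ for every }\tau\in T_n. \tag{2}$$

A fixed base measure corresponds to a degenerate $\rho$, and $\tau$ is then dropped from the notation. In that case (2) holds if $\alpha$ has a density bounded away from zero on bounded sets.

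**THEOREM 1.** *Assume (1) and (2), and let $f_0$ be any density.*

(i) *For every $\varepsilon>0$ there is $\sigma>\sigma_0$ such that $\Pi_n\{\|f_{h,P}-f_0\|>\varepsilon,\ h\le\sigma,\ \tau\in T_n\}\to0$ a.s.*

(ii) *For every $\sigma>\sigma_0$, some weak neighborhood of $f_0$ contains no $f_{h,P}$ with $h\ge\sigma$.*

(iii) *If the base measure is fixed, weak and strong consistency at $f_0$ are both equivalent to*

$$\Pi_n\{h>\sigma\}\to0\quad\text{a.s. for every }\sigma>\sigma_0. \tag{3}$$

For $B\subset[n]$, define the marginal likelihood

$$m_{h,\tau}(B)=\int\prod_{i\in B}f_{h,P}(X_i)\,D_{\alpha_\tau}(dP).$$

In the next theorem a crude lower bound on this quantity takes the place of K–L support.

**THEOREM 2.** *Assume (1) and (2). Suppose that:*

(i) *$\Pi_n\{h\le t,\ \tau\notin T_n\}\to0$ a.s. for every $t<\infty$;*

(ii) *there is a $P_0$-integrable $V\ge0$ such that for every $t\in(0,1)$, a.s., uniformly in $h\in[t,1]$ and $B\subset[n]$,*

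$$\log\int_{T_n}m_{h,\tau}(B)\,\rho(d\tau)\ge-\sum_{i\in B}V(X_i)-o(n).$$

*Then the posterior is strongly consistent at $f_0$.*

Write $a^{(k)}=a(a+1)\cdots(a+k-1)$. By Lo (1984),

$$m_{h,\tau}(B)=\frac1{\kappa^{(|B|)}}\sum_{\pi}\prod_{S\in\pi}(|S|-1)!\int\prod_{i\in S}\phi_h(X_i-\theta)\,\alpha_\tau(d\theta), \tag{4}$$

where $\pi$ runs over the partitions of $B$ into clusters $S$. The following estimates will be used repeatedly. Part (ii) is a version of the universal coding bound of Krichevsky and Trofimov (1981).

**LEMMA 1.** *There is a constant $C$, depending only on $\kappa$, such that the following hold for $n\ge2$.*

(i) *If $[n]$ is the disjoint union of $B$ and $I$, then $m_{h,\tau}([n])\ge n^{-C}\binom n{|B|}^{-1}m_{h,\tau}(B)\,m_{h,\tau}(I)$.*

(ii) *For finitely many disjoint intervals $J$ and weights $q_J\ge0$ with $\sum q_J\le1$,*

$$m_{h,\tau}(B)\ge n^{-C}\prod_J\min\Big(1,\frac{\alpha_\tau(J)}n\Big)\prod_{i\in B}\sum_Jq_J\inf_{\theta\in J}\phi_h(X_i-\theta).$$

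(iii) *Under (1), $\int_{(0,h_n)}(K/h)^n\,d\mu\to0$ for every $K>0$, and $\Pi_n\{h<h_n\}\to0$ uniformly in the data.*

In (ii), we call $\log^+(n/\alpha_\tau(J))$ the *cost* of $J$. The lemma and both theorems are proved in the Appendix.

## 3. Dirichlet mixtures: strong consistency

In this section and the next, $\alpha=\kappa G$ with $G=N(0,\tau^2)$ and $\tau$ fixed.

For $h>0$, let $w(h)$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $h$. The *cells* at level $h$ are the intervals $[jw,(j+1)w)$, $j\in\mathbb Z$, with $w=w(h)$. Let $\bar f_h=P_0(J)/w$ on the cell $J$.

**DEFINITION 3.** Put

$$H(h)=1+\int f_0\log^+\bar f_h,\qquad A_n=\log\int e^{nH(h)}\,\mu(dh).$$

Since $H(h)=1+\int\bar f_h\log^+\bar f_h$, Jensen's inequality and Fatou's lemma show that $H(h)$ increases to $H(0+)=1+\int f_0\log^+f_0$ as $h\downarrow0$. Also $H=1$ on $[1,\infty)$, and $\bar f_{h/2}\le2\bar f_h$ gives

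$$|H(h)-H(h')|\le\log2+|\log(h/h')|. \tag{5}$$

By (1) and (5), $A_n$ is finite. As $A_n/n$ is the logarithm of the $L_n(\mu)$-norm of $e^H$,

$$1\le A_n/n\uparrow H(0+). \tag{6}$$

The range $h\ge h_n$ involves only $O(\log n)$ histograms, and for these $0\le\log^+\bar f_h\le\log 2n$. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $n$,

$$\Big|\sum_{i\le n}\log^+\bar f_h(X_i)-nH(h)\Big|\le2n\quad\text{for all }h\ge h_n. \tag{7}$$

**LEMMA 2.** *For each $t<\infty$ there is $C$ such that, uniformly in $h\in[h_n,t]$, $B\subset[n]$ and the data,*

$$\log m_h(B)\ge\sum_{i\in B}\big[\log^+\bar f_h(X_i)-C(1+X_i^2)\big]-o(n).$$

**PROOF.** Apply Lemma 1(ii) to the cells that contain some $X_i$, $i\in B$, with $q_J=(P_0(J)+G(J))/2$. If $x\in J$, then

$$G(J)\ge we^{-C(1+x^2)},\qquad \inf_{\theta\in J}\phi_h(x-\theta)\ge c/w.$$

Hence the factor belonging to $X_i=x$ is at least $\max(1,\bar f_h(x))\,e^{-C(1+x^2)}$.

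A cell containing $x$ costs at most $C(\log n+x^2)$. The $O(n^\beta\log n)$ cells that meet $[-\log n,\log n]$ therefore cost $o(n)$ in all. Any other cell costs at most $CX_i^2$ for an observation $X_i$ in it. □

**THEOREM 3.** *Let $\alpha$ be normal as above and let $\mu$ satisfy (1). If*

$$\sum_{n=1}^\infty P_0\{x:x^2>A_n\}<\infty, \tag{8}$$

*then the posterior is strongly consistent at $f_0$.*

**PROOF.** If $H(0+)<\infty$, then (6) and (8) give $\int x^2f_0<\infty$. By Lemma 2, Theorem 2 applies with $V(x)=C(1+x^2)$.

Suppose that $H(0+)=\infty$. We use the following theorem of Feller (1946): if $Y_i\ge0$ are i.i.d., $c_n/n\uparrow\infty$ and $\sum\Pr(Y_1>c_n)<\infty$, then $\sum_{i\le n}Y_i=o(c_n)$ a.s. (When $EY_1<\infty$, this follows from the strong law.) It gives $\sum_{i\le n}(1+X_i^2)=o(A_n)$ a.s. By Lemma 2 and (7),

$$\int m_h([n])\,d\mu\ge e^{-o(A_n)}\int_{[h_n,1]}e^{nH(h)}\,d\mu .$$

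The range $h>1$ contributes at most $e^n$ to $\int e^{nH}d\mu$. By (5) and Lemma 1(iii), the range $h<h_n$ contributes $o(1)$. So the right-hand side is $\exp(A_n-o(A_n))$.

On the other hand, $m_h([n])\le\sigma^{-n}$ for $h>\sigma$. Since $A_n/n\to\infty$, (3) holds, and Theorem 1(iii) completes the proof. □

## 4. Dirichlet mixtures: the exact criterion

When (8) fails, infinitely often a single observation outweighs both the earlier observations and the gain $A_n$ available from small bandwidths. The next lemma, proved in the Appendix, makes this precise. For $A_n=n$ it is essentially a result of Kesten (1971).

**LEMMA 3.** *Let $Y_i>0$ be i.i.d. and $S_n=Y_1+\dots+Y_n$. If $A_n/n$ is positive and nondecreasing and $\sum\Pr(Y_1>A_n)=\infty$, then $\limsup Y_n/(A_n+S_{n-1})=\infty$ a.s.*

**THEOREM 4.** *Let $\alpha$ be normal and let $\mu$ satisfy (1). If (8) fails, then $\liminf\Pi_n\{h\le t\}=0$ a.s. for every $t<M$.*

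**PROOF.** Let $p_h=\int f_{h,P}\,D_\alpha(dP)$, which is the $N(0,\tau^2+h^2)$ density, and let $v_h=\max(1,\bar f_h)$. Summing over the cells at level $h$, we have for every $P$

$$\int\frac{f_{h,P}}{v_h}\,f_0\le\sum_Jw\sup_Jf_{h,P}\le1+w\|f'_{h,P}\|\le2 .$$

Consider

$$W_n=\iint\frac{f_{h,P}(X_n)}{p_h(X_n)}\prod_{i<n}\frac{f_{h,P}(X_i)}{v_h(X_i)}\;D_\alpha(dP)\;e^{nH(h)-A_n}\mu(dh).$$

Integrating first over $X_1,\dots,X_{n-1}$, then over $P$, and then over $h$, we get $EW_n\le2^{n-1}$. Hence $W_n\le e^n$ for all large $n$, a.s. By (7), $\prod_{i<n}v_h(X_i)\le e^{nH(h)+2n}$ for $h\ge h_n$. Therefore

$$\int_{[h_n,t]}m_h([n])\,d\mu\le e^{A_n+3n}\sup_{h\le t}p_h(X_n). \tag{9}$$

Choose $t<t_1<t_2$ with $\mu[t_1,t_2]>0$, and put $S_n=\sum_{i\le n}X_i^2$. By Lemma 1(i) with $B=\{n\}$ and Lemma 2,

$$m_h([n])\ge p_h(X_n)\exp\{-C(n+S_{n-1})\},\qquad t_1\le h\le t_2. \tag{10}$$

For $h\le t$ and $h'\in[t_1,t_2]$ we have $p_h(x)/p_{h'}(x)\le Ce^{-cx^2}$. Since $A_n\ge n$, (9) and (10) yield

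$$\Pi_n\{h_n\le h\le t\}\le\exp\{C(A_n+S_{n-1})-cX_n^2\}.$$

By Lemma 3, the exponent a.s. tends to $-\infty$ along a subsequence. Lemma 1(iii) disposes of $h<h_n$. □

We can now state the main result.

**THEOREM 5.** *Let $\alpha=\kappa N(0,\tau^2)$ and let $\mu$ satisfy (1). For any density $f_0$, the following are equivalent:*

(i) *the posterior is strongly consistent at $f_0$;*

(ii) *the posterior is weakly consistent at $f_0$;*

(iii) *either (8) holds or $\sigma_0\ge M$.*

*If they fail, there is a weak neighborhood $U$ of $f_0$ with $\liminf\Pi_n(U)=0$ a.s. If $h^2$ is inverse gamma, possibly truncated on the right, then (8) is equivalent to*

$$\int\frac{x^2}{H(1/|x|)}\,f_0(x)\,dx<\infty. \tag{11}$$

The alternative $\sigma_0\ge M$ cannot occur when the support of $\mu$ is unbounded.

**PROOF.** If $\sigma_0\ge M$, then (3) is trivial. Together with Theorem 3, this shows that (iii) implies (i). Clearly (i) implies (ii). If (iii) fails, take $t\in(\sigma_0,M)$. Theorem 1(ii) and Theorem 4 then give the neighborhood $U$, so (ii) fails.

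In the inverse gamma case, $e^{-C/t^2}\le\mu(0,t)\le e^{-c/t^2}$ for small $t$. Write $H_n=H(n^{-1/2})$. The lower bound gives $A_n\ge nH_n-Cn$. The upper bound and (5) give

$$e^{A_n}\le2^ne^{nH_n}\Big(1+\sum_{j\ge0}2^{(j+1)n}e^{-c4^jn}\Big)\le e^{nH_n+Cn}.$$

Since $A_n\ge n$ and $H_n\ge1$, it follows that $A_n\asymp nH_n$.

Let $k=k(x)$ be the number of $n$ with $A_n<x^2$. For large $|x|$ we have $A_k<x^2\le A_{k+1}$, so $x^2\asymp kH_k$. By (5),

$$|H(1/|x|)-H_k|\le C+\tfrac12\log H_k .$$

Hence $H(1/|x|)\asymp H_k$ and $k(x)\asymp x^2/H(1/|x|)$. Finally, the series in (8) equals $\int k(x)f_0(x)\,dx$. □

**REMARK 1.** Every density in the K–L support has $H(0+)<\infty$ and a finite variance, and so satisfies (8). Indeed, almost every $f_{h,P}$ is bounded and integrates $e^{sx^2}$ for some $s>0$, because its mean over $P$ is normal. A finite K–L divergence from $f_0$ to such a density forces both properties; see Nguyen (2026, Theorem 3.4) for the second-moment argument. Theorem 5 shows that neither property is necessary for consistency. It also shows that, if $H(0+)<\infty$ and $\sigma_0<M$, an infinite variance always produces inconsistency.

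**REMARK 2.** No condition on the tails alone can characterize consistency. Let $h^2$ be inverse gamma, let $0<a<1$ and $r\le1$, and take

$$f_0(x)\propto\frac{1\{0<x<1/4\}}{x\log^{1+a}(1/x)}+\frac{1\{x>2\}}{x^3\log^rx}.$$

The variance is infinite. On all cells in $(0,1/4)$ but the first we have $\bar f_h\asymp f_0$, and the first has mass of order $\log^{-a}(1/h)$. Hence $H(h)\asymp\log^{1-a}(1/h)$ as $h\to0$, and (11) holds exactly when $r>a$.

Thus for $a<r\le1$ the posterior is strongly consistent at $f_0$. If the mass on $(0,1/4)$ is spread uniformly and nothing else is changed, it is not even weakly consistent.

## 5. Extensions

The scale of the base measure is often given a prior of its own. Ghosal, Ghosh and Ramamoorthi (1999, Section 5) discuss strong consistency when this prior has compact support. An unbounded support changes the answer greatly, because $\tau$ can then absorb the large observations.

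Let $\alpha_\tau=\kappa N(0,\tau^2)$ and suppose that, for some $\tau_0,\nu>0$,

$$\rho[\tau_0,\infty)=1,\qquad\rho[t,2t]\ge t^{-\nu}\quad\text{for all large }t. \tag{12}$$

An inverse gamma law for $\tau^2$, truncated on the left, is an example.

Fix an increasing concave function $\ell:[1,\infty)\to(0,\infty)$ with

$$\ell(\ell(x))=\log x\quad\text{for all large }x.$$

A familiar construction provides one. Put $\psi(y)=y+\frac12$ on $[0,\frac12]$ and $\psi(y)=e^{y-1/2}$ on $[\frac12,1]$, and extend by $\psi(e^y)=e^{\psi(y)}$. Then $\psi\circ\psi=\exp$. The relation $\psi'(e^y)=e^{\psi(y)-y}\psi'(y)$ shows inductively that $\psi'$ is nondecreasing and at least 1. Take $\ell=\psi^{-1}$.

For any such $\ell$, as $x\to\infty$,

$$\ell(e^{\ell(x)})=x,\quad\ell(x)=x^{o(1)},\quad\log x=\ell(x)^{o(1)},\quad\ell\big(x\,\ell(x)^{\pm2}\big)\sim\ell(x). \tag{13}$$

To see this, note that $\log\ell(x)=\ell(\log x)$, both sides being the third iterate of $\ell$. This gives the first relation. By concavity $\ell(y)/y$ has a limit, which must be 0. This gives the second relation, and substituting $\ell(x)$ for $x$ gives the third. For the fourth, put $y=\log x$; concavity gives $\ell(y\pm2\ell(y))-\ell(y)=O(\ell(y)^2/y)\to0$.

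Thus $\ell$ grows more slowly than any power of $x$ and faster than any power of $\log x$.

**THEOREM 6.** *Let $\alpha_\tau=\kappa N(0,\tau^2)$ and assume (1) and (12).*

(i) *If $\int\ell(1+|x|)f_0(x)\,dx<\infty$, the posterior is strongly consistent at $f_0$.*

(ii) *Suppose that $x\,\ell(x)f_0(x)\to\infty$ as $x\to+\infty$, and that $c\le f_0(y)/f_0(x)\le C$ for $x\le y\le2x$ and large $x$. Then $\Pi_n\{h\le t\}\to0$ a.s. for every $t<M$. If also $\sigma_0<M$, then $\Pi_n(U)\to0$ a.s. for some weak neighborhood $U$ of $f_0$.*

**REMARK 3.** Part (i) covers every density with a moment of some positive order. This includes the Cauchy density, which fails (11). Part (ii) covers a density on $(0,\infty)$ that equals $\log\log x/(x\ell(x))$ for large $x$. That density has $\sigma_0=0$, has all logarithmic moments, and integrates $\ell(x)/\log^2x$ at infinity. So $\ell$ cannot be replaced by $\ell/\log^2$ in (i). Unlike Theorem 5, Theorem 6 is not a complete characterization.

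**PROOF OF THEOREM 6(i).** Put $z_n=e^{\ell(n)}$ and $T_n=[\tau_0,z_n^{\nu+2}]$. By (13), condition (2) holds. The moment condition and $\ell(z_n)=n$ give $\max_{i\le n}|X_i|\le z_n$ for all large $n$, a.s. We check the hypotheses of Theorem 2.

In (4), the factor of a cluster $S$ depends on $\tau$ only through the $N(0,\tau^2+h^2/|S|)$ density at the average of the $X_i$, $i\in S$. Let $h\le t$ and let $n$ be large. The value of this density at any $\tau>z_n^{\nu+2}$ is at most $4z_n^{-\nu-1}<1$ times its value at any $\tau'\in[z_n,2z_n]$. Hence

$$m_{h,\tau}([n])\le4z_n^{-\nu-1}m_{h,\tau'}([n]),$$

and (12) gives $\Pi_n\{h\le t,\ \tau\notin T_n\}\le4/z_n$.

Now let $h\in[t,1]$ and $\tau\in[z_n,2z_n]$. Apply Lemma 1(ii) to the cells that contain some $X_i$, $i\in B$, taking for $q_J$ the standard Cauchy probability of $J$. The factor belonging to $X_i$ is at least $c_0/(1+X_i^2)$, where $c_0\in(0,1)$ is absolute. For large $n$, each cell costs at most $2\ell(n)$.

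Put $R_n=n/\ell(n)^2$. The cells that meet $[-R_n,R_n]$ cost $O(n/\ell(n))$ in all. Since $\ell(R_n)\sim\ell(n)$, the others cost at most

$$4\sum_{i\le n}\ell(1+|X_i|)\,1\{|X_i|>R_n\},$$

which is $o(n)$ a.s. by the strong law. Finally, $\log\rho[z_n,2z_n]\ge-\nu\ell(n)$, and $\ell(n)=o(n)$. So Theorem 2 applies with $V(x)=\log((1+x^2)/c_0)$, which is integrable by (13). □

**PROOF OF THEOREM 6(ii).** Choose $t<t_1<t_2$ with $\mu[t_1,t_2]>0$. We show first that $\tau$ is very large, and then that the marginal likelihood increases rapidly in $h$.

Let $X^*=\max_{i\le n}|X_i|$. For large $n$,

$$P_0(\sqrt{z_n},\infty)\ge\int_{\sqrt{z_n}}^{z_n}\frac{dx}{x\ell(x)}\ge\frac{\ell(n)}{2n}.$$

Since $\sum e^{-\ell(n)/2}<\infty$, we have $X^*\ge\sqrt{z_n}\ge n^2$ for all large $n$, a.s.

Suppose that $h_n\le h\le t$ and $\tau\le\sqrt{X^*}$. Bounding every likelihood factor except that of the largest observation by $1/h_n$ gives $m_{h,\tau}([n])\le Cn^ne^{-X^*/4}$. If instead $h\in[t_1,t_2]$ and $\tau\in[X^*,2X^*]$, the partition into singletons in (4) gives $m_{h,\tau}([n])\ge(c/(nX^*))^n$. By (12),

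$$\Pi_n\{h_n\le h\le t,\ \tau\le\sqrt{X^*}\}\to0\quad\text{a.s.} \tag{14}$$

We claim that a.s., for all large $n$,

$$\frac{\partial\log m_{h,\tau}([n])}{\partial\log h}\ge n\qquad\text{for all }h\in[h_n,t_2],\ \tau\ge e^{\ell(n)/4}. \tag{15}$$

This gives $\Pi_n\{h_n\le h\le t,\ \tau>\sqrt{X^*}\}\le(t/t_1)^n/\mu[t_1,t_2]$. With (14), Lemma 1(iii) and Theorem 1(ii), it proves the theorem.

To prove (15), let $\theta_1,\dots,\theta_n$ be the latent locations, which are i.i.d. $P$ given $P$. Their ties define the partition in (4). Let $E^*$ denote expectation given the data, $h$ and $\tau$. Differentiation under the integral sign shows that the left-hand side of (15) equals

$$h^{-2}E^*\sum_{i\le n}(X_i-\theta_i)^2-n. \tag{16}$$

We bound the residuals from below by finding many isolated pairs of observations.

Put $d=w(h)\sqrt{\ell(n)}/4$, so that $nd\to\infty$ uniformly in $h\in[h_n,t_2]$. The assumption on $f_0$ implies $xf_0(x)\le C$ for large $x$. Beyond a fixed large point, let $R$ be the first power of 2 with $nd\,f_0(R)\le1$. Then $R\to\infty$ uniformly in $h$, and $nd\,f_0\asymp1$ on $[R,2R]$. Moreover $R\le Cnd\le n\ell(n)^2$, so $\ell(R)\le2\ell(n)$ by (13).

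Place $N=\lfloor R/(5d)\rfloor$ disjoint blocks of length $5d$ in $[R,2R]$. Since $R/d\ge nRf_0(R)$,

$$N\ell(n)/n\ge cR\,\ell(R)f_0(R)\to\infty\quad\text{uniformly in }h. \tag{17}$$

Call a block *paired* if it contains exactly two observations, one in its second fifth and one in its fourth. Each fifth has probability of order $1/n$, so a block is paired with probability at least some $c_1>0$. Changing one observation changes the number of paired blocks by at most 2. By the bounded differences inequality [McDiarmid (1989)], this number is below $c_1N/2$ with probability at most $\exp(-c_1^2N^2/(8n))$. There are only $O(\log n)$ values of $d$. By (13) and (17), a.s. for all large $n$, there are at least $c_1N/2$ paired blocks for every $h\in[h_n,t_2]$.

Consider a paired block containing $X_i$ and $X_j$, so that $d\le|X_i-X_j|\le3d$. Merging $\{i\}$ and $\{j\}$ is a one-to-one map on the partitions in which both are singletons. Since $\tau\ge2R+t_2$ for large $n$, the ratio of the terms of (4) before and after merging is

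$$\frac{\kappa\,\phi_{\sqrt{\tau^2+h^2}}(X_i)\,\phi_{\sqrt{\tau^2+h^2}}(X_j)}{\phi_{\sqrt2h}(X_i-X_j)\,\phi_{\sqrt{\tau^2+h^2/2}}\big((X_i+X_j)/2\big)}\le\frac C\tau e^{9d^2/(4h^2)}\le Ce^{-7\ell(n)/64}\le1 .$$

So, with conditional probability at least $1/2$, $i$ and $j$ are not both singletons.

In that event there is an index $k$ with $|X_k-\theta_k|\ge d/2$ such that $X_k$ or $\theta_k$ lies in the block. Indeed, suppose that neither $i$ nor $j$ is such an index. Then $\theta_i\ne\theta_j$, and both lie in the block, more than $d/2$ from its ends. One of them equals $\theta_k$ for a third index $k$, and $X_k$ is outside the block.

An index serves at most two blocks. Hence

$$h^{-2}E^*\sum_{i\le n}(X_i-\theta_i)^2\ge\frac{c_1N}{2}\cdot\frac{d^2}{16h^2}\ge cN\ell(n).$$

Now (15) follows from (16) and (17). □

## APPENDIX

**PROOF OF LEMMA 1.** For $0\le k\le n$ we have $n^{-C}\le\kappa^{(k)}/k!\le n^C$. Part (i) follows by keeping in (4) only the partitions with no cluster that meets both $B$ and $I$.

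For (ii), bound $f_{h,P}(X_i)$ below by $\sum_JP(J)\inf_{\theta\in J}\phi_h(X_i-\theta)$ and expand the product. A monomial $\prod P(J)^{k_J}$ of degree $k=|B|$ has mean $\prod\alpha_\tau(J)^{(k_J)}/\kappa^{(k)}$. We have $a^{(j)}\ge j!\min(1,a/n)$ for $0\le j\le n$. Also $\prod k_J!/k!\ge\prod q_J^{k_J}$, since a multinomial probability is at most 1. Summing the monomials gives (ii).

For (iii), condition (1) gives

$$\int_{(0,h_n)}(K/h)^n\,d\mu\le\sum_{j\ge0}(2^{j+1}Kn^\beta)^n\exp(-2^{j\gamma}n^{\beta\gamma}),$$

which tends to 0 because $\beta\gamma>1$. Take $0<t_1<t_2$ with $\mu[t_1,t_2]>0$. For $h\le h'\le t_2$ we have $\phi_h\le(t_2/h)\phi_{h'}$. Hence, for large $n$,

$$\Pi_n\{h<h_n\}\le\mu[t_1,t_2]^{-1}\int_{(0,h_n)}(t_2/h)^n\,d\mu.\qquad\square$$

We prove Theorems 1 and 2 through two lemmas. As in contamination models, we split $f_0$ into a well-behaved part and a small remainder. We then condition on the observations that come from the remainder.

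**LEMMA 4.** *Assume (2) and let $0<\eta<1/4$. There are $\sigma>\sigma_0$ and a compactly supported density $g$ with $(1-\eta)g\le f_0$ such that, uniformly in $h\in[h_n,\sigma]$, $\tau\in T_n$, $I\subset[n]$ and the data,*

$$m_{h,\tau}(I)\ge e^{-3\eta n-o(n)}\prod_{i\in I}g(X_i).$$

**PROOF.** There is a density $u=\phi_\sigma*Q$ with $\sigma>\sigma_0$ and $\|u-f_0\|<\eta$. If $\sigma_0=0$, take $Q=P_0$ and $\sigma$ small. Otherwise write $f_0=\phi_{\sigma'}*Q$, and take both $\sigma'$ and $\sigma$ close to $\sigma_0$.

Choose $a$ with $\int_{-a}^a\min(u,f_0)\ge1-\eta$. Let $g$ be the density proportional to $\min(u,f_0)1_{[-a,a]}$. Then $(1-\eta)g\le\min(u,f_0)$.

Let $s\in(0,1)$, $b>a+\sigma$, $h\le\sigma$ and $h'=h/\sqrt{1+s}$. From $(x+y)^2\le(1+s)x^2+(1+1/s)y^2$ we get

$$\phi_h(x+y)\ge e^{-2s}\phi_{h'}(x)\quad\text{for }|y|\le sh.$$

Write $u=\phi_{h'}*Q'$. Divide $[-b,b)$ into intervals $J$ with lengths in $[sh/2,sh]$, and put $q_J=Q'(J)$. Since $\phi_{h'}(y)\le1/|y|$, for $|x|\le a$ we have

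$$\sum_Jq_J\inf_{\theta\in J}\phi_h(x-\theta)\ge e^{-2s}\Big(u(x)-\frac1{b-a}\Big).$$

The density $u$ is bounded away from zero on $[-a,a]$. So $s$ and $b$ can be fixed, independently of $h$, to make the right-hand side at least $(1-\eta)u(x)\ge e^{-3\eta}g(x)$.

There are $O(n^\beta)$ intervals. By (2) with $\zeta<1-\beta$, their total cost is $o(n)$. Apply Lemma 1(ii). □

Write $f_0=(1-\eta)g+\eta\tilde g$. We may suppose that each $X_i$ is generated by first drawing an independent label, *good* with probability $1-\eta$ and *bad* otherwise, and then sampling from $g$ or $\tilde g$ accordingly. Let $I$ and $B$ be the sets of good and bad indices in $[n]$.

Almost surely $|B|\le2\eta n$ for all large $n$. By Lemma 1(i) and Lemma 4, a.s. for all large $n$,

$$m_{h,\tau}([n])\ge e^{-n\delta}\,m_{h,\tau}(B)\prod_{i\in I}g(X_i),\qquad h\in[h_n,\sigma],\ \tau\in T_n, \tag{18}$$

where $\delta=4\eta+2\eta\log(e/(2\eta))$ tends to 0 with $\eta$.

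The next lemma uses tests based on unions of cells, as in Barron (1989). They are combined with Hoeffding's inequality as in Theorem 2 of Ghosal, Ghosh and Ramamoorthi (1999).

**LEMMA 5.** *Let $\Lambda_n$ be probability measures for $(h,\tau,P)$ that depend only on the labels and on $(X_i)_{i\in B}$. Let $\varepsilon>0$ and $\mathscr A_n=\{h\ge h_n,\ \|f_{h,P}-g\|>\varepsilon\}$. Then a.s., for all large $n$,*

$$\int_{\mathscr A_n}\prod_{i\in I}\frac{f_{h,P}(X_i)}{g(X_i)}\,d\Lambda_n\le e^{-n\varepsilon^2/32}.$$

**PROOF.** Divide the line into intervals of length $\lambda=n^{-(1+\beta)/2}$, and let $\hat f$ denote the histogram of a density $f$ on these intervals. Only $o(n)$ of them meet the support of $g$. Let $\mathscr C_n$ be the class of all unions of these $o(n)$ intervals.

We have $\|g-\hat g\|\to0$. For $f=f_{h,P}$ in $\mathscr A_n$ we also have $\|f-\hat f\|\le\lambda\|f'\|\le\lambda/h_n\to0$. So for large $n$ the set $F=\{\hat g>\hat f\}\in\mathscr C_n$ satisfies

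$$\int_F(g-f)=\tfrac12\|\hat g-\hat f\|>3\varepsilon/8 .$$

Let $E_n$ be the event that every $F\in\mathscr C_n$ contains a proportion of at least $\int_Fg-\varepsilon/8$ of the good observations. Condition on the labels and the bad observations, with $|I|\ge n/2$. The good observations are then i.i.d. $g$, and Hoeffding's inequality gives

$$\Pr(E_n^c)\le2^{o(n)}e^{-n\varepsilon^2/64},\qquad E\Big[1_{E_n}\prod_{i\in I}\frac{f(X_i)}{g(X_i)}\Big]\le{\Pr}_f(E_n)\le e^{-n\varepsilon^2/16}.$$

Here $\Pr_f$ refers to good observations drawn from $f$. Integrate the second bound with respect to $\Lambda_n$, and apply Markov's inequality and the Borel–Cantelli lemma. □

**PROOF OF THEOREM 1.** We prove (i) with $2\varepsilon$ in place of $\varepsilon$. Choose $\eta$ with $2\eta<\varepsilon$ and $\delta<\varepsilon^2/32$, and take $\sigma$ and $g$ from Lemma 4. Then $\|g-f_0\|<\varepsilon$.

Restrict the prior to $\{h_n\le h\le\sigma,\ \tau\in T_n\}$, multiply it by $\prod_{i\in B}f_{h,P}(X_i)$, and normalize. Call the result $\Lambda_n$. By (18),

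$$\Pi_n\{\|f_{h,P}-f_0\|>2\varepsilon,\ h_n\le h\le\sigma,\ \tau\in T_n\}\le e^{n\delta}\int_{\mathscr A_n}\prod_{i\in I}\frac{f_{h,P}(X_i)}{g(X_i)}\,d\Lambda_n .$$

Lemma 5 and Lemma 1(iii) now give (i).

If (ii) were false, some sequence $\phi_\sigma*Q_j$ would converge weakly to $f_0$. The $Q_j$ would then be tight, and a limit point $Q$ would satisfy $f_0=\phi_\sigma*Q$. This contradicts $\sigma>\sigma_0$.

For (iii), strong consistency implies weak consistency, which implies (3) by (ii). By (i), (3) implies strong consistency. □

**PROOF OF THEOREM 2.** By Theorem 1(i) and hypothesis (i), it suffices to show that $\Pi_n\{h>s\}\to0$ a.s. for each $s>\sigma_0$. By Theorem 1(ii), there is $\varepsilon>0$ such that $\|f_{h,P}-f_0\|>2\varepsilon$ whenever $h>s$.

Take $\eta<\min(\varepsilon/2,1/4)$, with $\sigma$ and $g$ from Lemma 4. Lemma 5, with the prior as $\Lambda_n$, bounds the numerator of $\Pi_n\{h>s\}$ by

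$$s^{-|B|}\,e^{-n\varepsilon^2/32}\prod_{i\in I}g(X_i).$$

For the denominator, restrict $h$ to a compact subinterval of $(0,\min(\sigma,1)]$ of positive $\mu$-measure. By (18) and hypothesis (ii), the denominator is at least

$$\exp\Big\{-n\delta-\sum_{i\in B}V(X_i)-o(n)\Big\}\prod_{i\in I}g(X_i).$$

The strong law therefore gives, a.s.,

$$\limsup\frac1n\log\Pi_n\{h>s\}\le-\frac{\varepsilon^2}{32}+\delta+\int(V+|\log s|)\,\eta\tilde g .$$

Since $\eta\tilde g\le f_0$, $\int\eta\tilde g=\eta$ and $V$ is $P_0$-integrable, the last integral tends to 0 with $\eta$. The right-hand side is thus negative for small $\eta$. □

**PROOF OF LEMMA 3.** Since $A_n\ge nA_1$, we have $EY_1=\infty$. Let $L(x)=E\min(Y_1,x)$. Then $L(x)\uparrow\infty$, and $L(x)/x$ decreases continuously from 1 to 0.

Fix $\varepsilon\in(0,1)$, and let $b_n$ be the least positive solution of $nL(x)=\varepsilon x$. Then $b_n/n=L(b_n)/\varepsilon\uparrow\infty$. Put $c_n=\max(A_n,b_n)$, so that $c_n/n\uparrow\infty$.

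We claim that $\sum\Pr(Y_1>c_n)=\infty$. Otherwise $Z=\#\{j:c_j<Y_1\}$ is integrable. The monotonicity of $c_n/n$ gives

$$n\min(Y_1,c_n)/c_n\le Z+1,$$

and the left-hand side tends to 0. By dominated convergence, $nL(c_n)/c_n\to0$. So $c_n\ne b_n$, that is, $c_n=A_n$, for all large $n$. This contradicts the hypothesis and proves the claim.

For a positive integer $K$ we have $Kc_n\le c_{Kn}$. Hence $r_n=\Pr(Y_1>Kc_n)$ also has a divergent sum. By Markov's inequality applied to $\sum_{i<n}\min(Y_i,c_n)$,

$$\Pr(S_{n-1}\ge c_n)\le nL(c_n)/c_n\le\varepsilon .$$

The events $E_n=\{Y_n>Kc_n,\ S_{n-1}<c_n\}$ therefore satisfy $(1-\varepsilon)r_n\le\Pr(E_n)\le r_n$, and $\Pr(E_j\cap E_k)\le r_jr_k$ for $j\ne k$. Since $\sum\Pr(E_n)=\infty$, the inequality of Kochen and Stone (1964) gives

$$\Pr(E_n\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{j\le n}\Pr(E_j)\big)^2}{\sum_{j,k\le n}\Pr(E_j\cap E_k)}\ge(1-\varepsilon)^2 .$$

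On $E_n$ we have $Y_n/(A_n+S_{n-1})>K/2$. Let $\varepsilon\downarrow0$ and then $K\uparrow\infty$. □
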